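# EXISTENCE OF BEST FITS FOR ALL WEIGHTS: SUMS OF MICHAELIS–MENTEN FUNCTIONS AND OTHER NONLINEAR MODELS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider continuous regression models in one variable, with an open parameter set in $\mathbb R^d$, in which two curves meet at most $d-1$ times and the curves through any $d-1$ points form a connected family. For data with distinct abscissae, we prove that an $l_p$ estimator exists for all nonnegative weights if and only if every $d$ data points lie on a model curve. One compact set then contains a minimizer of every monotone loss. For positive sums of $n$ Michaelis–Menten functions or exponentials, and for Gompertz and logistic curves, it suffices to test consecutive points. For the two kinds of sums and data passing this test, we also determine when the least absolute deviations problem has, for all positive weights, no spurious local minima, and when it always has a solution interpolating $2n$ points.

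## 1. INTRODUCTION

When $n$ enzymes act independently on a substrate of concentration $x$, the reaction velocity is modelled by

$$f_\theta(x)=\sum_{j=1}^n\frac{a_jx}{b_j+x},\qquad a_j>0,\quad 0<b_1<\dots<b_n. \tag{1.1}$$

For $n=1$ this is the Michaelis–Menten function. Given data $(w_i,x_i,y_i)$ with $x_1<\dots<x_m$, the parameter vector $\theta$ of this or another model is estimated by minimizing

$$F_p(\theta)=\sum_{i=1}^m w_i|r_i(\theta)|^p,\qquad r_i(\theta)=f_\theta(x_i)-y_i,\qquad 1\le p<\infty. \tag{1.2}$$

A global minimizer is an *$l_p$ estimator*. The cases $p=2$ and $p=1$ are least squares and least absolute deviations (LAD). The parameter set is open, so an estimator need not exist. Earlier work includes the following.

(I) Demidenko [4] and Jukić [7] give general criteria that compare the objective with its limiting values at the boundary. Sabo [17, Theorem 3.1] gives such a criterion for the LAD problem with $n=1$ and points out that it is hard to apply. One must find a sufficiently good parameter vector, which is itself a global search.

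(II) For $n=1$, Hadeler, Jukić and Sabo [5] show that a least squares estimator exists for all positive weights if $y_i$ is nondecreasing, $y_i/x_i$ is nonincreasing, and neither is constant. The LAD analogue is [17, Corollary 3.2.1], where ties have to be excluded (see Example 1).

(III) Other models, such as the logistic and Gompertz curves [8, 9], have been treated by separate analyses of their limiting curves.

Conditions like those in (II) can be read off the data and do not involve the weights. Our aim is to find the exact condition of this kind for a whole class of models. In strict form, the inequalities in (II) say that any two consecutive data points lie on a Michaelis–Menten curve. We show that this reflects a general principle (Theorem 3.1):

*Suppose that a model has $d$ parameters, that two of its curves meet at most $d-1$ times, and that the curves through any $d-1$ points form a connected family. Then an estimator exists for all nonnegative weights if and only if every $d$ data points can be interpolated.*

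The proof requires neither smoothness nor a description of the limiting curves. For (1.1) the criterion becomes a test with $O(mn^3)$ arithmetic operations, and we find its exact form for strictly positive weights as well (Theorem 4.3). When the test is passed, the interpolants of consecutive points give sharp bounds for all estimates of the $b_j$. They also decide whether spurious local minima of $F_1$ can occur (Theorem 4.4). For a single prescribed weight vector, our existence conditions are only sufficient.

Best approximation by families that can interpolate arbitrary values was studied by Motzkin [12] and Tornheim [18]. The relation between best approximation and alternating residuals goes back to Motzkin and Walsh [13] and, for nonlinear families, to Rice [15]; see also [3]. Our models cannot interpolate arbitrary values, and the main new step is Lemma 2.2, which constructs the alternating curves from finitely many interpolants. We combine it with the classical exchange argument of Remez. Corollary 3.1.1 is a nonlinear counterpart of the convex hull property of linear least squares [2]. The test for (1.1) is closely related to Heinävaara's divided difference criterion for matrix monotonicity [6], which also reduces to consecutive points.

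Section 2 studies alternating curves and Section 3 proves the existence theorem. Sections 4 and 5 apply it to particular models. Section 6 contains examples.

## 2. ALTERNATING CURVES

Let $T$ be an interval, let $\mathcal P\subset\mathbb R^d$ be nonempty and open, $d\ge2$, and let $f_\theta(x)$ be continuous on $\mathcal P\times T$. For $X=\{t_1<\dots<t_d\}\subset T$ put

$$E_X(\theta)=(f_\theta(t_1),\dots,f_\theta(t_d)),\qquad U_X=E_X(\mathcal P).$$

Write $v\preceq v'$ if $(-1)^i(v_i'-v_i)\ge0$ for $i=1,\dots,d$. We use three conditions.

- **(C1)** If $\theta\ne\theta'$, then $f_\theta-f_{\theta'}$ has at most $d-1$ zeros in $T$.
- **(C2)** The parameters of the curves through any $d-1$ points with distinct abscissae form a connected, possibly empty, set.
- **(C3)** For every $X$, if $v,v'\in U_X$ and $v\preceq z\preceq v'$, then $z\in U_X$.

**Lemma 2.1.** *Assume (C1). Then $U_X$ is open and $E_X:\mathcal P\to U_X$ is a homeomorphism. If $(-1)^k(f_\theta-f_{\theta'})(t_k)\ge0$ at points $t_0<\dots<t_d$, then $\theta=\theta'$.*

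*Proof.* The map $E_X$ is continuous and injective, so the first claim follows from invariance of domain. If $\theta\neq\theta'$, one of the $d+1$ inequalities is strict. By the first claim, applied to the other $d$ points, a small change of $\theta$ makes all of them strict. This produces $d$ zeros, contrary to (C1). $\square$

Under (C1), condition (C2) therefore says that each $U_X$ meets each line parallel to a coordinate axis in an interval. In particular, (C3) implies (C2).

From now on $x_1<\dots<x_m$ lie in $T$ and $m\ge d$. A *window* is a set of $d$ consecutive data points, and a *reference* is any set of $d+1$ data points. If a set $X$ of $d$ data points lies on a model curve, its parameter is denoted by $\theta_X$.

When discussing a reference $Z$, we number its points $0,\dots,d$ from left to right. Let $\Delta(Z)$ be the set of $\theta$ for which the numbers $(-1)^kr_k(\theta)$ are all nonnegative or all nonpositive. Let $u_k$ be the parameter interpolating all points of $Z$ except the $k$-th, if it exists, and put $e_k=r_k(u_k)$.

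For $j\ne k$, the function $f_{u_j}-f_{u_k}$ equals $e_j$ at point $j$, equals $-e_k$ at point $k$, and vanishes at the other points of $Z$. If $(-1)^{j+k}e_je_k\le0$, Lemma 2.1 gives $u_j=u_k$ and $e_j=e_k=0$. Hence

$$\sigma(Z):=\operatorname{sign}\big((-1)^ke_k\big)\quad\text{does not depend on }k. \tag{2.1}$$

If $\sigma(Z)=0$, then $Z$ lies on one curve, and by Lemma 2.1 its parameter is the only point of $\Delta(Z)$.

**Lemma 2.2.** *Assume (C1) and (C2). Suppose that $u_0,\dots,u_d$ exist and $\sigma(Z)\ne0$. Put $\rho_k=\sigma(Z)(-1)^kr_k$ and $\rho=(\rho_0,\dots,\rho_d)$.*

*(a) If $\rho(\theta)\le\rho(\theta')$ componentwise, then $\theta=\theta'$. Moreover, $\Delta(Z)=\{\theta:\rho(\theta)\ge0\}$.*

*(b) The map $\pi=\rho/\sum_k\rho_k$ is a homeomorphism of $\Delta(Z)$ onto the standard simplex in $\mathbb R^{d+1}$. In particular, $\Delta(Z)$ is compact and connected.*

*Proof.* (a) The first statement is Lemma 2.1. Since $\rho(u_0)$ is nonnegative and nonzero, it follows that no $\theta$ has $\rho(\theta)\le0$. This gives the second statement.

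(b) The map $\pi$ is well defined on $\Delta(Z)$, and it is injective by (a). For $J\subset\{0,\dots,d\}$, regard $\mathbb R^J$ as a coordinate subspace of $\mathbb R^{d+1}$, and let $\Sigma_J$ be the corresponding face of the simplex. Put

$$\Delta_J=\{\theta\in\Delta(Z):\rho(\theta)\in\mathbb R^J\},\qquad B_J=\{0\}\cup\{t\rho(\theta):\theta\in\Delta_J,\ 0\le t\le1\}.$$

For $l\in J$ put

$$\Omega_{J,l}=\{(\rho_k(\theta))_{k\in J\setminus\{l\}}:\theta\in\mathcal P,\ \rho(\theta)\in\mathbb R^J\}\subset\mathbb R^{J\setminus\{l\}}.$$

We prove two statements by induction on $|J|\ge1$:

- (A) $\pi$ maps $\Delta_J$ homeomorphically onto $\Sigma_J$;
- (B) $B_{J\setminus\{l\}}\subset\Omega_{J,l}$ for every $l\in J$.

For $J=\{l\}$ both hold because $\Delta_J=\{u_l\}$. Let $|J|\ge2$, fix $l\in J$, and write $I=J\setminus\{l\}$ and $\Omega=\Omega_{J,l}$. Up to a translation and changes of sign, $\Omega$ is a coordinate section of $U_X$, where $X$ is $Z$ without point $l$. By (C2), it meets each line parallel to a coordinate axis in an interval.

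By (A) for $I$, there is a continuous positive function $R$ on $\Sigma_I$ such that

$$\rho(\Delta_I)=\{R(\omega)\omega:\omega\in\Sigma_I\},\qquad B_I=\{t\omega:\omega\in\Sigma_I,\ 0\le t\le R(\omega)\}.$$

Thus $B_I$ is compact, and its boundary in $\mathbb R^I$ is covered by $\rho(\Delta_I)$ and the sets $B_{I\setminus\{k\}}$, $k\in I$. The first set lies in $\Omega$ by definition. The others lie in $\Omega$ by (B) for $J\setminus\{k\}$. Every point of $B_I$ lies on a segment that is parallel to a coordinate axis and has both ends on this boundary. Hence $B_I\subset\Omega$, which is (B).

By Lemma 2.1, a point $z\in\Omega$ determines its parameter continuously. So $\rho_l$ is a continuous function $\psi(z)$ on $\Omega$. By (a), $z\le z'$ and $z\ne z'$ imply $\psi(z)>\psi(z')$. Since $\psi$ vanishes on $\rho(\Delta_I)$, a nonnegative $z\in\Omega$ satisfies $\psi(z)\ge0$ exactly when $z\in B_I$. By (B), $\Delta_J$ is therefore homeomorphic to $B_I$, and so it is compact.

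For $z\in\rho(\Delta_I)$, the ratio $\psi(tz)/t$ goes continuously from $+\infty$ to $0$ as $t$ runs through $(0,1]$. Together with the vertex $\pi(u_l)$, this shows that $\pi(\Delta_J)=\Sigma_J$. A continuous bijection between these compact sets is a homeomorphism, which proves (A). $\square$

Call $\chi:\mathcal P\to\mathbb R$ *increasing* if $\chi(\theta)\le\chi(\theta')$ whenever $E_X(\theta)\preceq E_X(\theta')$ for some $X$. Call it *strictly increasing* if this inequality is strict for $\theta\neq\theta'$.

**Lemma 2.3.** *Assume (C1) and (C3). If $u_0$ and $u_d$ exist, then all $u_k$ exist. If also $\sigma(Z)\ge0$ and $\chi$ is increasing, then*

$$\chi(u_0)\le\chi(\theta)\le\chi(u_d),\qquad\theta\in\Delta(Z).$$

*If $\sigma(Z)\le0$, the reverse inequalities hold. For strictly increasing $\chi$, we have $\sigma(Z)=\operatorname{sign}(\chi(u_d)-\chi(u_0))$.*

*Proof.* The case $\sigma(Z)=0$ is clear. Let $\sigma(Z)=1$; for $\sigma(Z)=-1$ all comparisons are reversed. Let $X$ be $Z$ without an inner point $k$, and let $y_X$ be its vector of ordinates. The vector $E_X(u_0)$ differs from $y_X$ only in the first coordinate, and $E_X(u_d)$ only in the last. By (2.1), $E_X(u_0)\preceq y_X\preceq E_X(u_d)$, so $u_k$ exists.

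If $\theta\in\Delta(Z)$, then $(-1)^kr_k(\theta)\ge0$ by Lemma 2.2(a). Thus $E(u_0)\preceq E(\theta)$ on the last $d$ points, and $E(\theta)\preceq E(u_d)$ on the first $d$ points. Since $u_0\ne u_d$, the remaining claims follow. $\square$

## 3. EXISTENCE RESULTS

A *monotone loss* is a lower semicontinuous function $L:\mathbb R^m\to(-\infty,\infty]$ such that $L(r')\le L(r)$ whenever each $r_i'$ lies between $0$ and $r_i$. Examples are (1.2), the maximum norm, quantile and Huber losses, and trimmed sums of squares.

**Theorem 3.1.** *Let the model satisfy (C1) and (C2), let $x_1<\dots<x_m$ with $m\ge d$, and fix $1\le p<\infty$. The following are equivalent.*

*(a) An $l_p$ estimator exists for all nonnegative weights.*

*(b) Every $d$ data points lie on a model curve.*

*(c) There is a compact set $K\subset\mathcal P$ that contains a global minimizer of $L(r(\theta))$ for every monotone loss $L$.*

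*If the model satisfies (C3), these are also equivalent to:*

*(d) Every window lies on a model curve.*

*Proof.* Clearly (c) implies (a). Assume (a), and give weight $1$ to a set $X$ of $d$ points and weight $0$ to the rest. Since $U_X$ is open, a nonzero residual on $X$ can be reduced without changing the others on $X$. So the estimator interpolates $X$, which gives (b).

Assume (b). If all the data lie on one curve, let $K$ consist of its parameter. Otherwise some reference has $\sigma(Z)\neq0$, and we put

$$K=\bigcup_Z\Delta(Z).$$

This finite union is compact by Lemma 2.2. For (c) it suffices to prove:

$$\text{for each }\theta\in\mathcal P\text{ there is }\theta^*\in K\text{ with every }r_i(\theta^*)\text{ between }0\text{ and }r_i(\theta). \tag{3.1}$$

Fix $\theta$ and $\varepsilon>0$, and measure a residual $s$ at $x_i$ by

$$N_i(s)=\frac{\max(s,0)}{\max(r_i(\theta),0)+\varepsilon}+\frac{\max(-s,0)}{\max(-r_i(\theta),0)+\varepsilon}.$$

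Note that $N_i(r_i(\theta))<1$. For each reference with $\sigma(Z)\neq0$, Lemma 2.2(b) provides $\eta_Z\in\Delta(Z)$ and $h_Z>0$ such that $N_i(r_i(\eta_Z))=h_Z$ at all points of $Z$. We have $h_Z<1$, since otherwise $\rho(\theta)<\rho(\eta_Z)$ in every component, contrary to Lemma 2.2(a).

Choose $Z$ with the largest $h_Z$. We claim that $N_i(r_i(\eta_Z))\le h_Z$ for all $i$. Suppose that point $i$ violates this. Exchange it for a point of $Z$ so that the residuals of $\eta_Z$ still alternate strictly. To do so, remove its neighbour in $Z$ with the same residual sign. If there is no such neighbour, point $i$ lies beyond one end of $Z$, and we remove the opposite end.

The new reference $Z'$ has $\eta_Z\in\Delta(Z')$. The residuals of $\eta_Z$ on $Z'$ are nonzero, so $\sigma(Z')\ne0$. Since $h_{Z'}\le h_Z$, we have $\rho(\eta_{Z'})\le\rho(\eta_Z)$ on $Z'$, with strict inequality at point $i$. This contradicts Lemma 2.2(a) and proves the claim.

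Thus $\eta_Z\in K$, and each $r_i(\eta_Z)$ is within $\varepsilon$ of the interval between $0$ and $r_i(\theta)$. Letting $\varepsilon\to0$ and using compactness gives (3.1).

Finally, (b) implies (d). Assume (C3) and (d), and define the *span* of a set of data points as the difference between its largest and smallest indices. If a set $X$ of $d$ points is not a window, add a data point from one of its gaps to obtain a reference $Z$. The first $d$ and the last $d$ points of $Z$ have smaller span than $X$. By induction on the span both can be interpolated, and by Lemma 2.3 so can $X$. $\square$

The proof also limits how far an estimate can move when the weights or the norm change.

**Corollary 3.1.1.** *Assume (C1), (C2) and condition (b). If at least $d$ weights are positive, every $l_p$ estimator $\hat\theta$ lies in the set $K$ constructed above. If (C3) holds and $\chi$ is increasing, then*

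$$\min_X\chi(\theta_X)\le\chi(\hat\theta)\le\max_X\chi(\theta_X),$$

*where $X$ runs over the windows. Both bounds are attained for suitable weights.*

*Proof.* Apply (3.1) to $\hat\theta$ and the points of positive weight. By optimality, $\theta^*$ has the same residuals as $\hat\theta$ at these points. So $\hat\theta=\theta^*\in K$. By Lemma 2.3 and induction on the span, the bounds hold for every interpolant of $d$ points, and then on every $\Delta(Z)$. Weights supported on a window $X$ give $\hat\theta=\theta_X$. $\square$

Condition (C2) cannot be omitted. Take three noncollinear points and remove their least squares line from the family of all lines. Then (C1) and (b) hold, but (a) fails for $p=2$.

## 4. SUMS OF MICHAELIS–MENTEN FUNCTIONS AND OF EXPONENTIALS

In this section $d=2n$ and

$$f_\theta(x)=\sum_{j=1}^na_j\varphi(x,b_j),\qquad a_j>0,\quad0<b_1<\dots<b_n, \tag{4.1}$$

where either $\varphi(x,b)=x/(b+x)$ and $T=(0,\infty)$, or $\varphi(x,b)=e^{-x/b}$ and $T=\mathbb R$. For points $t_1<\dots<t_N$ and $\ell\in\mathbb R^N$ put $g_\ell(b)=\sum_i\ell_i\varphi(t_i,b)$, so that

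$$\sum_i\ell_if_\theta(t_i)=\sum_ja_jg_\ell(b_j). \tag{4.2}$$

These functions are standard tools for moment cones [10] and mixture models [11].

**Lemma 4.1.** *For $\ell\ne0$, the function $g_\ell$ has at most $N-1$ positive zeros, counted with multiplicity. If it has $N-1$, then the $\ell_i$ alternate strictly in sign, and $g_\ell$ has the sign of $\ell_1$ to the left of these zeros.*

*Proof.* For exponentials, use Descartes' rule of signs [14, Part V] and the fact that the first term dominates as $b\to0$. In the other case $g_\ell(b)=P(b)/\prod_i(b+t_i)$, where $\deg P\le N-1$ and

$$\ell_it_i=\frac{P(-t_i)}{\prod_{l\ne i}(t_l-t_i)}.$$

So $P\neq0$. If $P$ has $N-1$ positive zeros, it has constant sign to their left, and the claims follow. $\square$

Any $N-1$ zeros can be prescribed by solving homogeneous linear equations for $\ell\ne0$. The lemma also shows that every square matrix $(\varphi(t_i,b_j))$ with distinct $b_j$ is nonsingular, which gives (C1). Applied to double zeros, it shows that $E_X$ has a nonsingular Jacobian.

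**Proposition 4.2.** *The models (4.1) satisfy (C3), and each $b_j$ is a strictly increasing function in the sense of Section 2.*

*Proof.* Let $v\preceq v'$ lie in $U_X$. Choose a compact interval $A\subset(0,\infty)$ whose interior contains the constants $b_j$ of both curves. Let $U'\subset U_X$ be the open set corresponding to parameters with all $b_j$ in the interior of $A$. The box $\{z:v\preceq z\preceq v'\}$ is connected and meets $U'$. It suffices to show that it contains no boundary point of $U'$.

Let $z$ be such a point. Since $\varphi(t_i,\cdot)$ is positive and continuous on $A$, a limit argument represents $z$ by a sum of at most $n$ positive terms with distinct constants in $A$. Fewer than $n$ of these constants are interior, because $z\notin U'$.

Prescribe a double zero of $g_\ell$ at each interior constant and a simple zero at each endpoint constant. This makes at most $2n-1$ zeros. Raise the multiplicity at one endpoint of $A$ until there are exactly $2n-1$. By Lemma 4.1, $\ell$ alternates, and we may take $g_\ell\ge0$ on $A$, with fewer than $n$ distinct interior zeros. By (4.2), $\ell\cdot z=0$, while $\ell\cdot v>0$ and $\ell\cdot v'>0$. But $\ell$ alternates, so $\ell\cdot z$ lies between $\ell\cdot v$ and $\ell\cdot v'$. This contradiction proves (C3).

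Now move along the segment from $v$ to $v'\neq v$. At a given point, choose $\ell$ with $\ell_1>0$ so that $g_\ell$ has a simple zero at $b_j$ and double zeros at the other constants. Lemma 4.1 gives $g_\ell'(b_j)<0$ and $\ell\cdot(v'-v)<0$. Differentiating (4.2) with $\ell$ fixed gives $a_jg'_\ell(b_j)\dot b_j=\ell\cdot(v'-v)$, so $\dot b_j>0$. $\square$

Hence all of Theorem 3.1 applies to (4.1), and Corollary 3.1.1 bounds each $b_j$.

To make the window condition explicit, recall a classical fact on Gaussian quadrature [10]. Numbers $c_0,\dots,c_{2n-1}$ have the form $c_q=\sum_{j=1}^n\alpha_jz_j^q$, with $\alpha_j>0$ and distinct real $z_j$, exactly when $H^0=(c_{i+j})_{i,j=0}^{n-1}$ is positive definite. In that case $H^0$ and $H^1=(c_{i+j+1})_{i,j=0}^{n-1}$ are simultaneously congruent to $\operatorname{diag}(\alpha_j)$ and $\operatorname{diag}(\alpha_jz_j)$.

For exponentials and equally spaced $x_i$, take the ordinates of a window as the $c_q$. We need $0<z_j<1$, so the window can be interpolated exactly when $H^1$ and $H^0-H^1$ are positive definite.

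For the model (1.1) and a window $X$ with any spacing, form $H_X^0$ and $H_X^1$ from

$$c_q=\sum_{i\in X}\frac{(-x_i)^q\,y_i}{x_i\prod_{l\in X,\,l\ne i}(x_l-x_i)},\qquad q=0,\dots,2n-1. \tag{4.3}$$

This is an invertible linear transformation of the ordinates. By partial fractions, it sends the values of $x/(b+x)$ to the numbers $b^q/\prod_{i\in X}(b+x_i)$. So the window lies on a curve (1.1) exactly when $H_X^0$ and $H_X^1$ are positive definite.

For this model we can dispense with zero weights. Call a curve *degenerate* if it is a nonnegative combination of at most $n$ of the functions $1$, $x$ and $x/(b+x)$, $b>0$, with fewer than $n$ of the last kind.

We use the following fact [16]. Every vector $\lambda$ in a subspace of $\mathbb R^m$ is a sum of vectors of minimal support in that subspace, whose nonzero entries have the same signs as the corresponding entries of $\lambda$. We call these vectors *components* of $\lambda$.

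**Theorem 4.3.** *Consider the model (1.1), with $0<x_1<\dots<x_m$ and $m\ge2n$.*

*(a) An LAD estimator exists for all positive weights if and only if $H_X^0$ and $H_X^1$ are positive definite for every window $X$.*

*(b) Let $1<p<\infty$. An $l_p$ estimator exists for all positive weights if and only if all these matrices are positive semidefinite and the data do not all lie on one degenerate curve.*

*Proof.* By (4.3), $U_X$ is convex, and its closure is described by positive semidefiniteness of the two matrices.

*Necessity.* Suppose that the matrix condition fails on $X$, and put $R(\theta)=\max_{i\in X}|r_i(\theta)|$. Then $R>0$ in case (a), and $\inf R>0$ in case (b).

Use the fitted values $v_i$, $i\in X$, as coordinates on $\mathcal P$, and put $Q(x)=\prod_j(b_j+x)$. Every first derivative of $f_\theta$ with respect to a parameter has the form $xP(x)/Q(x)^2$ with $\deg P<2n$. Therefore

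$$\frac{\partial f_\theta(x)}{\partial v_i}=\frac{x\,Q(x_i)^2}{x_i\,Q(x)^2}\prod_{l\in X,\,l\ne i}\frac{x-x_l}{x_i-x_l}.$$

Since $Q(x_i)/Q(x_l)\le(x_m/x_1)^n$, these derivatives are bounded at the data points by a constant $\Lambda$ independent of $\theta$. By convexity of $U_X$, all residuals are then bounded by $C(1+R)$ for a constant $C$.

Give weight $W$ to the points of $X$ and weight $1$ to the others. Move a coordinate $v_i$ with $|r_i|=R$ towards $y_i$. The one-sided derivative of $F_p$ is at most

$$p\left(-WR^{p-1}+m\Lambda\,C^{p-1}(1+R)^{p-1}\right).$$

For large $W$ this is negative at every $\theta$, so there is no estimator.

Next put $k_s(x)=x/((1-s)x+s)$ for $0\le s\le1$. Up to positive factors, these are the functions $1$, $x/(b+x)$ and $x$. If $\ell$ has $N\ge1$ nonzero entries, then $G_\ell(s)=\sum_i\ell_ik_s(x_i)$ has a nonzero numerator of degree less than $N$. So it has fewer than $N$ zeros in $[0,1]$, counted with multiplicity. In particular, any $2n$ of the $k_s$ are linearly independent on the data points, so a degenerate curve cannot agree there with a curve (1.1). It is, however, a limit of such curves. Data on a degenerate curve thus have infimum $0$ and no estimator.

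*Sufficiency.* In case (a) this follows from Theorem 3.1. In case (b), adding any positive multiple of a model curve to the ordinates makes all the matrices positive definite. By Theorem 3.1, any $2n$ or fewer of the ordinates are therefore a limit of model values.

By coercivity in the coefficients, the loss has a minimizer $h$ among nonnegative combinations of at most $n$ functions $k_s$. Suppose that $h$ is degenerate. Write $h=\sum_j\alpha_jk_{s_j}$ with $\alpha_j>0$ and distinct $s_j$. Its residual vector $r$ is nonzero. Put $\lambda_i=w_i|r_i|^{p-1}\operatorname{sign}r_i$.

By stationarity, $G_\lambda$ vanishes at every $s_j$, and doubly at those in $(0,1)$. These are $q\le2n-1$ linear conditions on $\lambda$. By the zero count, each component $\ell$ of $\lambda$ in the subspace they define has $q+1$ nonzero entries, and $G_\ell$ has exactly these $q$ zeros. So $G_\ell$ has one sign on $[0,1]$.

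We have $\sum_i\ell_ih(x_i)=0$ and $\ell\cdot r>0$, so $\ell\cdot y<0$. Since $y$ is a limit of model values on the support of $\ell$, this excludes $G_\ell\ge0$. Summing over the components, $G_\lambda$ is negative except at the $s_j$, and its zeros at $0$ or $1$, if any, are simple.

If $h$ has fewer than $n$ terms, add a small new term. Otherwise some $s_j$ is an endpoint, and we move it inwards. Either change decreases the loss to first order, a contradiction. Hence $h$ has the form (1.1). $\square$

A linear LAD problem of full rank has two convenient properties: every local minimizer is global, and some minimizer interpolates as many points as there are parameters. The next theorem determines when each of them holds for (4.1).

**Theorem 4.4.** *Consider either model (4.1), with $m>2n$. Suppose that every window lies on a model curve, and let $\mu_k$ be the constant $b_1$ of the curve through the $k$-th window.*

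*(a) Every local minimizer of $F_1$ is global, for all positive weights, if and only if $\mu_1\ge\mu_2\ge\cdots$. In that case, for given positive weights, all LAD estimators have the same $b_1,\dots,b_n$, and $F_p$ has exactly one local minimizer for each $1<p<\infty$.*

*(b) Some LAD estimator interpolates $2n$ data points, for all positive weights, if and only if $\mu_1\le\mu_2\le\cdots$. In that case, for positive weights, every local minimizer of $F_1$ interpolates $2n$ data points.*

*Proof.* Write $\mu(X)=b_1(\theta_X)$. For a set of data points, a superscript $-$ or $+$ denotes removal of its last or first point, respectively. By Lemma 2.3 and Proposition 4.2,

$$\sigma(Z)=\operatorname{sign}\big(\mu(Z^-)-\mu(Z^+)\big).$$

*Step 1: signs of references.* Let $(\mu_k)$ be nonincreasing. We show by induction on the span that $\sigma(Z)\ge0$ for every reference. This holds if $Z$ is consecutive. Otherwise add a point from a gap to obtain a set $Y$ of $d+2$ points. The references $Y^-$ and $Y^+$ have smaller span than $Z$, and they contain $Z^-$ and $Z^+$, respectively. Lemma 2.3 gives

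$$\mu(Z^-)\ge\mu(Y^-\cap Y^+)\ge\mu(Z^+),$$

as required. In the same way, a nondecreasing sequence gives $\sigma(Z)\le0$ for every $Z$.

*Step 2: multipliers.* Let $\theta$ be a local minimizer of $F_p$, for positive weights, with residual vector $r\ne0$. Put $L(r)=\sum_iw_i|r_i|^p$ and let $D$ be the Jacobian of the residuals at $\theta$. The convex function $\delta\mapsto L(r+D\delta)$ has nonnegative directional derivatives at $0$. Hence $L$ has a subgradient $\lambda$ at $r$ with $D^{\mathsf T}\lambda=0$. Equivalently, $g_\lambda$ vanishes doubly at each $b_j$.

Decompose $\lambda$ into components in $\ker D^{\mathsf T}$, and discard those supported entirely on points with $r_i=0$. This only reduces $|\lambda_i|$ at such points, so $\lambda$ remains a subgradient. It is nonzero because $r\ne0$.

By Lemma 4.1, each remaining component $\ell$ is supported on a reference $Z$ and alternates there. The function $g_\ell$ vanishes only at the $b_j$, and elsewhere has the sign of the first nonzero entry of $\ell$. We have $\ell_ir_i\ge0$ on $Z$, and $r$ does not vanish identically on $Z$. Thus $\theta\in\Delta(Z)$ and $\sigma(Z)\neq0$, and by Lemma 2.2(a) that first entry has sign $\sigma(Z)$.

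By Step 1, away from the $b_j$ the function $g_\lambda$ is therefore positive if $(\mu_k)$ is nonincreasing, and negative if $(\mu_k)$ is nondecreasing.

*Step 3: sufficiency.* A parameter with $r=0$ is the unique global minimizer and interpolates all points. So let $\theta$ be as in Step 2. By (4.2), for every $\theta'$,

$$F_p(\theta')-F_p(\theta)\ge\lambda\cdot(r(\theta')-r(\theta))=\sum_ja_j'g_\lambda(b_j'). \tag{4.4}$$

In the nonincreasing case the right side is nonnegative, and it is positive unless $b'=b$. For $p>1$, the inequality in (4.4) is strict when $\theta'\neq\theta$, by strict convexity of $L$ and (C1). Since a minimizer exists by Theorem 3.1, this proves sufficiency and the additional claims in (a).

In the nondecreasing case let $p=1$, and suppose that $\theta$ interpolates fewer than $d$ points. Extend these to a set of $d$ points. Change one fitted value with nonzero residual slightly, keeping the other $d-1$ fixed. For the resulting $\theta'$, zero residuals remain zero and the others keep their signs, so equality holds in (4.4). By Proposition 4.2, $b'\ne b$, so the right side is negative. This contradicts local minimality.

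*Step 4: necessity in (a).* If $\mu_k<\mu_{k+1}$, the two windows form a reference $Z$ with $\sigma(Z)=-1$. Give its points the weights $1/|e_i|$ and the other points weight $0$. Then $F_1(u_i)=1$ for all $i$. By Theorem 3.1 and Step 3, applied to $Z$ alone, the global minimizers are exactly the distinct parameters $u_0,\dots,u_d$.

Take a closed ball $B\subset\mathcal P$ centred at $u_0$ and containing no other $u_i$. After a small increase in the weight of point $0$,

$$F_1(u_d)<\min_BF_1\le F_1(u_0)<\min_{\partial B}F_1.$$

These inequalities persist when the other points receive small positive weights. Then $B$ contains a local minimizer that is not global.

*Step 5: necessity in (b).* If $\mu_k>\mu_{k+1}$, we have a reference with $\sigma(Z)=1$. The function $b_1$ is nonconstant on the connected set $\Delta(Z)$. Choose $\theta\in\Delta(Z)$ with $b_1(\theta)\neq\mu(X)$ for every set $X$ of $d$ data points.

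Choose $\ell$ supported on $Z$, with first nonzero entry positive, so that $g_\ell$ has double zeros at the constants of $\theta$. Then $g_\ell$ is positive elsewhere. For the weights $|\ell_i|$, the vector $\ell$ is a subgradient of $L$ at $r(\theta)$. So (4.4) gives $F_1(\theta_X)>F_1(\theta)$ for every $X$. These finitely many inequalities persist when the other points receive small positive weights. $\square$

## 5. GROWTH CURVES AND RATIONAL FUNCTIONS

For three points $(t_i,v_i)$ with increasing abscissae and ordinates, define their *growth rate* $\kappa$ by

$$\frac{v_3-v_2}{v_2-v_1}=\frac{\int_{t_2}^{t_3}e^{\kappa s}\,ds}{\int_{t_1}^{t_2}e^{\kappa s}\,ds}.$$

The right side increases strictly from $0$ to $\infty$ with $\kappa$, so $\kappa$ is well defined.

**Proposition 5.1.** *The following models on $\mathbb R$, with $\beta,\gamma>0$ and the other parameters real, satisfy (C1) and (C3). For $m\ge d$, an $l_p$ estimator exists for all nonnegative weights if and only if the stated condition holds.*

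| | Model | Condition on the data |
|---|---|---|
| (a) | $\alpha-\beta e^{-\gamma x}$ | $y$ is strictly increasing and strictly concave as a function of $x$ |
| (b) | $\exp(\alpha-\beta e^{-\gamma x})$ | $y>0$, and $\log y$ is strictly increasing and strictly concave |
| (c) | $1/(\alpha+\beta e^{-\gamma x})$, $\alpha>0$ | the same as in (b) |
| (d) | $\alpha+\beta/(1+e^{-\gamma(x-\delta)})$ | $y$ is strictly increasing, and the growth rates of consecutive triples strictly decrease |

*Proof.* We check (C1), show that the stated conditions describe $U_X$, and deduce (C3).

In (a)–(c), equality of two curves is an equation for a sum of at most three exponentials, which gives (C1). In (d), equality of the derivatives has the form

$$c\cosh\big(\gamma(x-\delta)/2\big)-c'\cosh\big(\gamma'(x-\delta')/2\big)=0,\qquad c,c'>0.$$

This exponential sum has at most two sign changes in its coefficients. It vanishes identically only if the curves differ by a constant. Descartes' rule and Rolle's theorem give (C1).

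Three increasing points lie on a curve (a) exactly when $\kappa<0$, that is, when they are strictly concave. Taking logarithms gives (b). If $v$ satisfies the condition in (c), then $1/v$ is decreasing and strictly log-convex, hence strictly convex. By (a) it is interpolated by $\alpha+\beta e^{-\gamma x}$ with real $\alpha$. The second derivative of the logarithm of this function has the sign of $\alpha$. So $\alpha>0$, and the same observation gives the converse.

In (d), let $\Omega$ be the set of strictly increasing $v\in\mathbb R^4$ whose two growth rates satisfy $\kappa_1>\kappa_2$. The coordinates $(v_1,v_2-v_1,\kappa_1,\kappa_2)$ show that $\Omega$ is connected. For a model curve $f$, choose $C$ so that $f'$ and $Ce^{\kappa_1x}$ have equal integrals over each of the first two intervals. They meet inside each of these. As $\log f'$ is strictly concave, $f'<Ce^{\kappa_1x}$ on the third interval. Hence $U_X\subset\Omega$.

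Since $U_X$ is open, it remains to show that it is closed in $\Omega$. Let model values converge to $v\in\Omega$, and pass to a subsequence with $\gamma\to\gamma_*\in[0,\infty]$ and $\delta\to\delta_*\in[-\infty,\infty]$. We have

$$(\log f')'(x)=-\gamma\tanh\big(\gamma(x-\delta)/2\big).$$

If $\gamma_*=\infty$, this tends to $+\infty$ left of $\delta_*$ and to $-\infty$ right of it. The ratio of the first or the third increment to the second then tends to $0$, which is impossible. If $\gamma_*=0$, or if $\gamma_*$ is finite and $\delta_*$ is infinite, it tends uniformly on $[t_1,t_4]$ to a constant. This gives $\kappa_1=\kappa_2$, which is also impossible. In the remaining case $\alpha$ and $\beta$ converge too, and $v\in U_X$.

Finally, let $v\preceq z\preceq v'$ with $v,v'\in U_X$. Each ordinate and each increment of $z$ lies between those of $v$ and $v'$. The same holds for the second divided difference of $z$ in (a), for that of $\log z$ in (b) and (c), and for $\kappa_1-\kappa_2$ in (d). This gives (C3), and Theorem 3.1 applies. $\square$

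With $x$ the logarithm of the dose, (d) is the four-parameter logistic, or Hill, model. For a geometric dilution series its condition says that the increments $s_i=y_{i+1}-y_i$ are positive and satisfy $s_i^2>s_{i-1}s_{i+1}$.

**Proposition 5.2.** *Let $T$ be compact, $k\ge0$, $l\ge1$ and $d=k+l+1$. Consider the functions $P/Q$ with $\deg P\le k$, $\deg Q\le l$ and $Q>0$ on $T$ that have no such representation with $\deg P<k$ and $\deg Q<l$. This model satisfies (C1) and (C2), so (a)–(c) of Theorem 3.1 are equivalent for it.*

*Proof.* Normalize $Q$ to equal $1$ at a fixed point of $T$. The excluded pairs are the zeros of a resultant, so the parameter set is open in $\mathbb R^d$. Counting degrees gives (C1).

Let two different model curves $P_0/Q_0$ and $P_1/Q_1$ pass through the same $d-1$ points. For $0<s<1$, the curve $((1-s)P_0+sP_1)/((1-s)Q_0+sQ_1)$ also passes through them and differs from $P_0/Q_0$. If it were excluded, it could meet $P_0/Q_0$ at most $d-2$ times. So it belongs to the model, which proves (C2). $\square$

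## 6. NUMERICAL EXAMPLES

All three examples concern the model (1.1). The first shows that the two parts of Theorem 4.3 differ.

**Example 1.** Let $n=1$, $x=(1,2,3)$, $y=(1,2,2)$ and $w=(1,4,3)$. A least squares estimator exists by Theorem 4.3(b). The values $f_i$ of any model curve satisfy

$$f_2-f_1=\frac{b+3}{b+1}(f_3-f_2)<3(f_3-f_2).$$

Hence $f_1-1>1+4(f_2-2)-3(f_3-2)$, and so $F_1>1$. On the other hand, $F_1\to1$ for $a=2$ and $b\to0$. There is no LAD estimator, although the data satisfy the non-strict inequalities of [17, Corollary 3.2.1].

**Example 2.** Let $n=2$ and $(x_i,y_i)=(4^{i-1},2^{i-1})$, $i=1,\dots,6$. The first window lies on the curve

$$\frac{x(15x+120)}{x^2+70x+64},$$

which has the form (1.1) with $b_{1,2}=35\mp\sqrt{1161}$. By scaling, each further window multiplies these constants by $4$. For all positive weights and all $1\le p<\infty$, an estimator therefore exists, and every estimator satisfies

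$$0.92<b_1<14.83,\qquad69.07<b_2<1105.2.$$

By Theorem 4.4(b), comparing the $15$ interpolants of four points solves the LAD problem globally.

**Example 3.** In the puromycin experiment reported in [1], the treated enzyme was measured twice at each of six concentrations. The table gives the mean velocities and, for $n=1$, the constant $\mu_i$ of the curve through points $i$ and $i+1$.

| $x_i$ | 0.02 | 0.06 | 0.11 | 0.22 | 0.56 | 1.10 |
|---|---|---|---|---|---|---|
| $y_i$ | 61.5 | 102 | 131 | 155.5 | 196 | 203.5 |
| $\mu_i$ | 0.0295 | 0.0570 | 0.0506 | 0.1135 | 0.0455 | |

The means pass the test, so every monotone loss of their residuals has a minimizer. For all positive weights, every $l_p$ estimate of the Michaelis constant from the means lies between $0.029$ and $0.114$. The sequence $(\mu_i)$ is not monotone. By Theorem 4.4, some positive weights produce a local LAD minimizer that is not global, and for some positive weights no LAD estimator interpolates two points.
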